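# A Sharp Iteration Threshold for Real-Time Economic NMPC at the Onset of Periodic Operation

Claude

*Autonomous unpublished manuscript*

**Abstract—** Real-time schemes for Economic Nonlinear Model Predictive Control (ENMPC) shift the previous input plan and improve it by a fixed number $M$ of convex Quadratic Programming (QP) steps. We determine how much of the benefit of periodic operation such a scheme collects. The plant is smooth, contractive and input-constrained. The QPs are uniformly convex descent models of the condensed problem, and the plan is completed by the steady-state input. The problem is a perturbation, of small size $\gamma$, of one that is dissipative at a steady state. We first show that if $M$ is below a constant times $\gamma^{-1/2}$, the closed loop converges to the steady state for every horizon and every initial guess, even when that state is a saddle point. We then consider a non-degenerate, continuous onset of periodic operation, with $M$ and the horizon both of order $\gamma^{-1/2}$. As $\gamma\to0$, an explicit curve separates global stability of the steady state from instability. Beyond the curve, a suitably initialised scheme collects a fraction of the globally optimal gain that is given by one scalar differential equation, the same for all such plants. Once $M$ exceeds an explicit threshold by any fixed factor, this fraction tends to one as the scaled horizon grows.

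## I. INTRODUCTION

A main reason to use ENMPC is that a process may earn more when it oscillates than at its best steady state. The classical criterion for this is the $\pi$-test [4], which detects negative curvature of the cost at some input frequency. The problems of interest are therefore nonconvex. Online they are solved only approximately, by a few iterations started from the previous plan [6]. Each iteration is typically regularised, for instance by mirroring the hessian [15] or by adding a proximal term [9].

Hours, Shukla and Jones [9] analyse such a scheme, based on an augmented Lagrangian. They prove that its iterates stay near a path of strongly regular critical points if enough iterations are performed. On a bioreactor, they observe an almost periodic closed loop whose productivity lies between the steady-state and the periodic values. Their theory does not say when this happens, or how the productivity depends on the number of iterations.

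To the best of our knowledge, later results leave this question open. Closed-loop analyses of truncated iterations [12,20] concern stabilisation of a set-point under regularity assumptions. Steady-state terminal conditions guarantee an average cost no worse than the steady-state cost [2,3], but no improvement. Optimal or near-optimal periodic performance has been established with multi-step schemes [14], discounting [17] and periodic terminal ingredients [10,13]. These guarantees rest on solving nonconvex programs to optimality or on knowing the optimal orbit.

In this paper, the question is answered for contractive plants near the onset of periodic operation. Suppose that the smallest eigenvalue in the $\pi$-test behaves like $-\gamma+a(\theta-\omega)^2$ near a frequency $\omega$. Let $r$ be the curvature of the QP model along the corresponding oscillation, and let $N$ be the horizon. Under non-degeneracy assumptions, the limiting performance as $\gamma\to0$ is governed by the two numbers

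$$m=\frac{M\sqrt{a\gamma}}{r},\qquad L=N\sqrt{\gamma/a}.$$

If $m\le 1/2$, the gain over steady operation is zero for every fixed $L$, even when the first plan is globally optimal. If $m>1/2$, the same initialisation yields any prescribed fraction below one of the optimal gain, provided $L$ is large enough. Strong regularity along the closed loop is not assumed. The iterates considered satisfy the dynamics, so the multiplier updates of [9] are not covered.

The threshold comes from a competition. The iterations spread the profitable oscillation towards the end of the horizon, while the shift carries it towards the present. This is the distinction between convective and absolute instability in fluid mechanics [19], and our critical curve also appears in river ecology [18]. We borrow weighted energies and flux estimates from [7,8], the idea of a Ginzburg-Landau amplitude equation from pattern formation [16], and a series construction from [1]. What is new is the proof that this mechanism governs real-time ENMPC, including its coupling to the plant, and the resulting performance law.

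Section III describes the problem and the scheme. Section IV gives a lower bound on $M$ for all horizons, followed by the sharp result. An example is worked out in Section V.

## II. NOTATION

The Euclidean norm of vectors and sequences, and the induced matrix norm, are denoted by $|\cdot|$. The imaginary unit is $\mathrm i$, and $v^*$ is the conjugate transpose of $v$. Constants $c,C>0$ and $\bar\rho\in(0,1)$ may change from line to line. They do not depend on $\gamma$, $M$, $N$ or the trajectory. From Section IV-D on, they may depend on $m$ and $L$.

## III. A REAL-TIME ENMPC SCHEME

### A. Problem formulation

Consider the plant $\hat x_{k+1}=f_\gamma(\hat x_k,\hat u_k)$ with stage-cost $l_\gamma$ and parameter $\gamma\in[0,\gamma_0]$. Write $z=(x,u)$ and $\Omega=X\times U$.

**Assumption 3.1 (Contractive plant):** The set $X$ is compact and convex, $U$ is a compact box, and $0$ is interior to $\Omega$. The data are $C^\infty$ in $(\gamma,z)$ near $[0,\gamma_0]\times\Omega$. Moreover, $f_\gamma(\Omega)\subset X$ and $|\partial_xf_\gamma|\le\rho$ on $\Omega$, with $0<\rho<1$.

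**Assumption 3.2 (Dissipativity at $\gamma=0$):** For all $\gamma$, $f_\gamma(0)=0$, $l_\gamma(0)=0$ and $\nabla l_\gamma(0)=0$. Moreover, $l_0\ge0$ on a neighbourhood of $\Omega$.

Given the state $\hat x$, the ENMPC problem in the *plan* $u=(u_0,\dots,u_{N-1})$ is

$$\begin{aligned}\underset{u\in U^N}{\text{minimise}}\quad&J(\hat x,u):=\sum_{j\ge0}l_\gamma(z_j)\\ \text{where}\quad&x_0=\hat x,\quad x_{j+1}=f_\gamma(z_j),\quad u_j=0\ \text{ for } j\ge N.\end{aligned}\tag{1}$$

The terms with $j\ge N$ form a terminal cost $V(x_N)$ of the type used in [2], and $|\nabla V(x)|\le C|x|$.

**Remark 3.1:** The cost is written in rotated form. Adding $\lambda\circ f_\gamma-\lambda$ to $l_\gamma$ changes neither long-run averages nor the derivatives of $J$ in $u$. Assumption 3.2 thus says that the origin is a critical point of the steady-state problem and that a smooth storage function exists for $\gamma=0$.

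The gains $\underline{\mathcal G}$ and $\overline{\mathcal G}$ of a trajectory are the lower and upper limits of $-\frac1n\sum_{k<n}l_\gamma(\hat x_k,\hat u_k)$. Steady operation has gain zero. The optimal gain $\mathcal G^*$ is the supremum of $\overline{\mathcal G}$ over all trajectories in $\Omega$.

Differentiating the dynamics gives, for $i\le i'\le j$,

$$|\partial z_j/\partial u_i|+|\partial^2z_j/\partial u_i\partial u_{i'}|\le C\rho^{j-i}.\tag{2}$$

Also, $\nabla^2J=D^\top\mathrm{diag}(\mathcal L_j)D$, where $D=\partial z/\partial u$ and $\mathcal L_j$ is the stage hessian of the Lagrangian. Let $S_0\succeq0$ be this matrix at $\gamma=0$, $z=0$. The costates are $O(\max_j|z_j|)$, and by contraction $D$ is Lipschitz in the stage Jacobians, uniformly in $N$. Hence

$$|\nabla^2J-S_0|\le C(\gamma+\max\nolimits_j|z_j|).\tag{3}$$

### B. Algorithm description

**Algorithm 1** Real-time iteration with shift

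> **Input:** State $\hat x_k$ and plan $u$.
>
> **Descent phase:** Repeat $M$ times: choose a symmetric matrix $H$, compute
> $$d=\arg\min\{\nabla J(\hat x_k,u)^\top d+\tfrac12d^\top Hd:\ u+d\in U^N\},$$
> and set $u\leftarrow u+d$.
>
> **Output:** Apply $\hat u_k=u_0$ and pass on the plan $(u_1,\dots,u_{N-1},0)$.

**Assumption 3.3 (Convex descent model):** At every iteration, $|H_{ij}|\le C\bar\rho^{|i-j|}$ and $H\succeq cI$. Moreover, $H\succeq\frac12\nabla^2J(\hat x_k,u')+cI$ for all $u'$ on the segment $[u,u+d]$.

By (2), this holds for the following models when $r_0$ exceeds a constant independent of $N$:

- the projected gradient model $H=r_0I$;
- the proximal Newton model $H=\nabla^2J+r_0I$;
- the mirrored model $H=D^\top\mathrm{diag}((\mathcal L_j^2)^{1/2})D+r_0I$.

## IV. PERFORMANCE GUARANTEES

Assumptions 3.1 to 3.3 hold throughout.

### A. A lower bound for all horizons

For small $\kappa,\mu\ge0$, associate with each state and plan the sums

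$$E:=\sum_{j\ge0}e^{\kappa j}\big(l_0(z_j)+\mu|z_j|^2\big),\qquad Z:=\sum_{j\ge0}e^{\kappa j}|z_j|^2 .$$

Applying $u_0$ and shifting multiplies $E$ by at most $e^{-\kappa}$. The next lemma limits how fast the iterations can undo this.

**Lemma 4.1 (Weighted descent):** There is $C_1>0$ such that, for all sufficiently small $\kappa,\mu,\gamma$, every iteration satisfies

$$E(u+d)-E(u)\le-c|d|^2+C_1\big(\kappa^2E(u)+(\mu+\gamma)^2Z(u)\big).\tag{4}$$

*Proof:* Put $\ell=l_0+\mu|z|^2$, $W_j=e^{\kappa j}$ and $\tilde d_j=W_j^{1/2}d_j$. Since $l_0$ is smooth and nonnegative near $\Omega$, we have $|\nabla\ell|\le C\ell^{1/2}$. Also $|\nabla(\ell-l_\gamma)|\le C(\mu+\gamma)|z|$. From (2) and $e^{\kappa n}-1\le\kappa ne^{\kappa n}$,

$$|\partial_iE-W_i\partial_iJ|\le CW_i\sum_{j\ge i}\bar\rho^{j-i}\big(\kappa\ell(z_j)^{1/2}+(\mu+\gamma)|z_j|\big),$$

$$|(W_iW_{i'})^{-1/2}\partial^2_{ii'}E-\partial^2_{ii'}J|\le C(\kappa+\mu+\gamma)\bar\rho^{|i-i'|}.$$

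Setting one block of $d$ to zero preserves feasibility. Optimality in the QP therefore gives $d_i^\top(\nabla J+Hd)_i\le0$ for each $i$. Multiply by $W_i$, sum, and use the decay of $H$:

$$\sum_iW_id_i^\top\partial_iJ\le-\tilde d^\top H\tilde d+C\kappa|\tilde d|^2 .$$

Taylor's formula, Young's convolution inequality and Assumption 3.3 now yield

$$E(u+d)-E(u)\le-\big(c-C(\kappa+\mu+\gamma)\big)|\tilde d|^2+C|\tilde d|\big(\kappa\sqrt E+(\mu+\gamma)\sqrt Z\big).$$

As $|\tilde d|\ge|d|$, this implies (4). ∎

**Theorem 4.1 (Collapse to the steady state):** There are $c_0,\gamma_1>0$, independent of $N$, with the following property. If $0<\gamma\le\gamma_1$ and $M\le c_0/\sqrt\gamma$, then the state and the plan converge exponentially to zero from every initial condition. In particular, the gain is zero.

*Proof:* Take $\mu=\gamma$ and $\kappa=\sqrt\gamma$. Then $\gamma Z\le E$, so an iteration multiplies $E$ by at most $1+5C_1\gamma$. With $c_0=1/(10C_1)$, a whole sample multiplies it by at most $e^{-\sqrt\gamma/2}$. ∎

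### B. The sharp threshold

Let $F_\gamma,B_\gamma$ be the Jacobians of $f_\gamma$ at the origin, with $F=F_0$ and $B=B_0$. The matrix of the $\pi$-test is

$$\Pi_\gamma(\theta):=\Sigma_\gamma(\theta)^*\nabla^2l_\gamma(0)\Sigma_\gamma(\theta),\qquad\Sigma_\gamma(\theta):=\begin{pmatrix}(e^{\mathrm i\theta}I-F_\gamma)^{-1}B_\gamma\\ I\end{pmatrix}.$$

The hessian of (1) at the zero plan is block Toeplitz with symbol $\Pi_\gamma$. If $\Pi_\gamma$ has a negative eigenvalue somewhere, the zero plan is not a local minimiser for large $N$. Theorem 4.1 shows that it can still attract everything, in contrast with gradient descent on a fixed problem [11].

**Assumption 4.1 (Non-degenerate continuous onset):**

1. On $[-\pi,\pi]$, $\det\Pi_0$ vanishes only at $\pm\omega$, exactly to second order, and $e^{\mathrm in\omega}\ne1$ for $n=1,\dots,4$. Thus $\ker\Pi_0(\omega)$ is spanned by a unit vector $v$, and the smallest eigenvalue of $\Pi_0(\omega+\xi)$ is $a\xi^2+O(\xi^3)$ with $a>0$.
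2. $v^*\Pi_\gamma(\omega)v=-\gamma+O(\gamma^2)$.
3. Let $z^c=(\zeta,v):=\Sigma_0(\omega)v$ and $\mathcal E:=\mathrm{span}\{\mathrm{Re}\,z^c,\mathrm{Im}\,z^c\}$. Then $l_0(z)\ge c\,(\mathrm{dist}(z,\mathcal E)^2+|z|^4)$ on $\Omega$.

The second condition is transversality, with $\gamma$ scaled to measure the negative curvature. The third is strict dissipativity at $\gamma=0$, with a quartic margin along the critical oscillation.

**Assumption 4.2 (Time-invariant model at the steady state):** There are exponentially decaying blocks $h_n=h_{-n}^\top$ such that $H_0=(h_{i-j})$ satisfies $|H-H_0|\le C(\gamma+\max_j|z_j|)$ at every iteration.

All three models of Section III-B satisfy this. Define

$$\hat H:=\sum_nh_ne^{-\mathrm in\omega},\qquad r:=v^*\hat Hv>0.$$

For the gradient and proximal Newton models, $r=r_0$.

The critical curve is $L_c(m):=\infty$ for $m\le\frac12$, and

$$L_c(m):=\frac{\pi-\vartheta}{\sin\vartheta},\qquad\vartheta=\arccos\frac1{2m},\qquad\text{for } m>\tfrac12.\tag{5}$$

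Let $\psi_A$ solve

$$\psi''+\psi'/m+\psi-\psi^3=0,\qquad\psi(0)=A,\quad\psi'(0)=0.\tag{6}$$

If $L>L_c(m)$, there is a unique $A_*\in(0,1)$ for which the first positive zero of $\psi_{A_*}$ is $L$ (Lemma 4.6). Set $\phi(m,L):=2A_*^2-A_*^4$.

**Theorem 4.2 (Performance law):** Let Assumptions 3.1 to 3.3, 4.1 and 4.2 hold. Then $\mathcal G^*=(1+o(1))\gamma^2/(2\beta)$ as $\gamma\to0$, for some $\beta>0$. Let $M$ and $N$ depend on $\gamma$ so that

$$M\sqrt{a\gamma}/r\to m\in(0,\infty),\qquad N\sqrt{\gamma/a}\to L\in(0,\infty).$$

**(a)** If $L<L_c(m)$, then for all small $\gamma$ the state and the plan converge exponentially to zero from every initial condition.

**(b)** If $L>L_c(m)$, then for all small $\gamma$ the steady state is unstable. Uniformly over all initial conditions,
$$\overline{\mathcal G}\le(\phi(m,L)+o(1))\,\mathcal G^*.$$

**(c)** If $L>L_c(m)$, then $\underline{\mathcal G}/\mathcal G^*\to\phi(m,L)$ for the initial condition

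$$\hat x_0=0,\qquad u_j=\delta\sqrt\gamma\,\sin(\pi j/N)\,\mathrm{Re}(e^{\mathrm i\omega j}v),\tag{7}$$

with any fixed $\delta>0$. If also $L>\pi$, the same holds for $\hat x_0=0$ and any global minimiser of (1) as initial plan.

For each $m>\frac12$, $\phi(m,L)$ increases from $0$ to $1$ as $L$ runs from $L_c(m)$ to infinity.

In this limit, the same number of iterations, $r/(2\sqrt{a\gamma})$, is thus the threshold for obtaining any gain and for obtaining almost all of it. The rest of the section proves the theorem.

### C. Normal form

**Lemma 4.2 (Normal form):** There are polynomials $\mathcal K(x)=Kx+O(|x|^2)$, $\alpha(x)=\eta^\top x+O(|x|^2)\in\mathbb C$ and $\lambda(x)=O(|x|^2)$, the last one affine in $\gamma$, such that with $y=u-\mathcal K(x)$,

$$\hat l:=l_\gamma+\lambda\circ f_\gamma-\lambda=\tfrac12y^\top Ry-\gamma|\alpha|^2+\tfrac\beta2|\alpha|^4+\mathcal R_1,\tag{8}$$

$$\alpha\circ f_\gamma=e^{\mathrm i\omega}(\alpha+b^\top y)+\mathcal R_2.\tag{9}$$

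Here:

- $R\succ0$, $\beta>0$, $b^\top R^{-1}\bar b=1/a$, and $|\lambda(x)|\le C(l_0(z)+\gamma|x|^2)$ on $\Omega$.
- $\tilde F=F+BK$ has simple eigenvalues $e^{\pm\mathrm i\omega}$, and all others lie in the open unit disc. The vectors $\zeta$ and $\eta^\top$ are right and left eigenvectors for $e^{\mathrm i\omega}$, with $\eta^\top\zeta=1$ and $K\zeta=v$.
- Near the origin, $\mathcal R_1$ is a sum of smooth multiples of monomials of the types $y^2z$, $yz^3$, $z^5$, $\gamma yz$, $\gamma z^3$, $\gamma^2z^2$. For $\mathcal R_2$ the types are $yz$, $z^3$, $\gamma z$.

*Proof:* Let $Q=\nabla^2l_0(0)\succeq0$, so that $Qz^c=0$. We first obtain the identity

$$z^\top Qz+(Fx+Bu)^\top P(Fx+Bu)-x^\top Px=(u-Kx)^\top R(u-Kx).\tag{10}$$

With $Q+\delta I$ in place of $Q$, it holds for the stabilising LQR solution $P_\delta,R_\delta,K_\delta$. Evaluating it on sinusoids gives $\Pi_0+\delta\Sigma_0^*\Sigma_0=\Phi_\delta^*R_\delta\Phi_\delta$, where

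$$\Phi_\delta=I-K_\delta(e^{\mathrm i\theta}I-F)^{-1}B,\qquad\det\Phi_\delta=\frac{\det(e^{\mathrm i\theta}I-F-BK_\delta)}{\det(e^{\mathrm i\theta}I-F)}.$$

By Jensen's formula, $\log|\det\Phi_\delta|$ has mean zero. So $\log\det R_\delta$ is at least the mean of $\log\det\Pi_0$, which is finite. As $\delta\downarrow0$, $P_\delta$ decreases to some $P\succeq0$. Hence $R_\delta\to R\succ0$ and $K_\delta\to K$, which gives (10) and $\Pi_0=\Phi^*R\Phi$.

The spectrum of $\tilde F$ lies in the closed disc. The determinant formula and Assumption 4.1 give the claim on its eigenvalues. From $\Phi(\omega)v=0$ we get $K\zeta=v$ and $\tilde F\zeta=e^{\mathrm i\omega}\zeta$. With $b=e^{-\mathrm i\omega}B^\top\eta$,

$$\Phi(\omega+\xi)^{-1}=I+K(e^{\mathrm i(\omega+\xi)}I-\tilde F)^{-1}B=\frac{vb^\top}{\mathrm i\xi}+O(1).$$

Computing $|\Pi_0^{-1}|$ from this gives $b^\top R^{-1}\bar b=1/a$. Polarising (10) between $z^c$ and $(x,0)$ gives $(e^{\mathrm i\omega}F^\top-I)P\zeta=0$, so $P\zeta=0$.

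Next, consider $p\mapsto p\circ\tilde F$ on forms of degree $n$. Its eigenvalues are the products of $n$ eigenvalues of $\tilde F$. By non-resonance, $1$ is not an eigenvalue for $n=3$. For $n=2,4$ it is a simple eigenvalue, with eigenvector $|\eta^\top x|^n$. Also, $e^{\mathrm i\omega}$ is not an eigenvalue for $n=2$.

Starting from $\lambda=\frac12x^\top Px$ and $\mathcal K=Kx$, we can therefore add in turn:

1. a cubic to $\lambda$, cancelling the $x^3$ terms of $\hat l$;
2. a quadratic to $\mathcal K$, cancelling the $yx^2$ terms by completing the square;
3. a quartic to $\lambda$, reducing the $x^4$ terms to $\frac\beta2|\eta^\top x|^4$;
4. $\gamma$ times a quadratic to $\lambda$, reducing the $\gamma x^2$ terms to a multiple of $\gamma|\eta^\top x|^2$;
5. a quadratic to $\alpha$, cancelling the $x^2$ terms in (9).

To identify the multiple in step 4, average the quadratic part of $\hat l$ along the linearised response to $2\mathrm{Re}(e^{\mathrm i\omega j}v)$. There $y=O(\gamma)$ and $|\eta^\top x|=1+O(\gamma)$. The average equals $v^*\Pi_\gamma(\omega)v$, so the multiple is $-1$.

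The cubic part of $l_0$ vanishes on $\mathcal E$, because $l_0\ge0$. So does that of $f_0^\top Pf_0$, because $P\zeta=0$. Hence the quadratic and cubic parts of $\lambda$ at $\gamma=0$ vanish on the invariant plane of $\tilde F$ spanned by $\mathrm{Re}\,\zeta$ and $\mathrm{Im}\,\zeta$. With $w:=\mathrm{dist}(z,\mathcal E)+|z|^2$, this gives $cw^2\le l_0\le Cw^2$ and the bound on $\lambda$.

Finally, take $\gamma=0$, $y\equiv0$ and $x_0=2\delta\,\mathrm{Re}\,\zeta$. For fixed $n$ and $\delta\to0$, the first $n$ stages have $|\alpha_j|\sim\delta$ and $w_j\le C\delta^2$, with $C$ independent of $n$. Summing (8) and dividing by $\delta^4$ gives $cn\le\beta n/2+C$. Hence $\beta>0$. ∎

On $\mathcal E$ we have $u=Kx$ and $z=2\mathrm{Re}(\eta^\top x\,z^c)$. Consequently, along any trajectory in $\Omega$,

$$|y_j|+|z_j-2\mathrm{Re}(\alpha_jz^c)|\le Cw_j,\qquad|\alpha_{j+1}-e^{\mathrm i\omega}\alpha_j|\le C(w_j+\gamma|\alpha_j|).\tag{11}$$

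**Lemma 4.3 (Upper bound on the optimal gain):** $\mathcal G^*\le\gamma^2/(2\beta)+O(\gamma^{9/4})$.

*Proof:* Cut a trajectory into blocks of $n=\lfloor\gamma^{-1/2}\rfloor$ stages, and let $S$ be the sum of $l_0$ over a block. The block costs at least $S-C\gamma\sqrt{nS}$. This is nonnegative unless $S\le C\gamma^{3/2}$.

In that case some stage has $|z_j|\le C\sqrt\gamma$, and by (11) all stages do. Among the first $\lceil\sqrt n\rceil$ stages there is one with $l_0\le C\gamma^{7/4}$, hence $|\lambda|\le C\gamma^{7/4}$. The same holds among the last $\lceil\sqrt n\rceil$. Between these two stages, sum (8), using

$$\hat l(z_j)\ge-\gamma^2/(2\beta)-C\sqrt\gamma\,(w_j^2+\gamma^2).$$

Elsewhere use $l_\gamma\ge-C\gamma^2$. The block costs at least $-n\gamma^2/(2\beta)-C\gamma^{7/4}$. ∎

### D. The amplitude equation

Put $\epsilon=L/N$, so that $\gamma/(a\epsilon^2)\to1$ and $Ma\epsilon/r\to m$. From now on, $E$ is taken with $\mu=0$ and $\kappa=\kappa_0\epsilon$. The constant $\kappa_0>0$ is fixed so small that $C_1M\kappa^2\le\kappa/4$. Let $E_k$ be the value of $E$ at the start of sample $k$.

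The *envelope at scale* $\tau>0$ of a plan at sample $k$ is the piecewise linear function $\psi$ on $[0,L]$ with

$$\psi(\epsilon j)=\psi_j:=\tau^{-1}e^{-\mathrm i\omega(k+j)}\alpha_j .$$

**Lemma 4.4 (A priori bounds):** For small $\gamma$, every plan satisfies

$$\sum_jw_j^2+|x_N|^2+\epsilon\max_j|z_j|^2+\epsilon\tau^2\|\psi\|_{H^1}^2+\epsilon^2Z\le CE.\tag{12}$$

For every sufficiently large $C_0$, the set $\mathcal A=\{E\le C_0\epsilon^3\}$ is invariant from sample to sample and is reached from every initial condition.

*Proof:* Apply (11) to $u_N=u_{N+1}=0$. Since $e^{2\mathrm i\omega}\ne1$, this gives $|\alpha_N|\le C(w_N+w_{N+1})$. Summing the increments in (11) backwards gives $\max_{j\le N}|\alpha_j|\le C\sqrt{NE}$. The stages beyond $N$ decay geometrically, so $Z\le C\sum_{j\le N}|z_j|^2$. Together with (11), these bounds yield (12).

As $l_0\ge c|z|^4$, we also have $Z\le C\sqrt{E/\epsilon}$, hence $\gamma^2Z\le\kappa^2E+C\epsilon^5$. Then (4) gives $E_{k+1}\le e^{-\kappa/2}E_k+C\epsilon^4$, which proves the second claim. ∎

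The next lemma describes a plan stage by stage. It is needed because the plant sees only the first stage. With $g=\nabla J$, define

$$\Gamma:=1+\frac{|g|}{\epsilon^{3/2}\tau},\qquad\hat g_j:=\frac{e^{-\mathrm i\omega(k+j)}v^*g_j}{a\epsilon^2\tau},\qquad\Delta_j:=\epsilon^{3/2}\Gamma+\epsilon^{1/2}\bar\rho^{N-j}.$$

**Lemma 4.5 (Structure of a plan):** Suppose that $\tau=O(\epsilon)$ and $E=O(\epsilon\tau^2)$. There are $Y_0,\dots,Y_{N-1}\in\mathbb C$ such that, with $c_b=a\,b^\top R^{-1}b$,

$$y_j=2a\epsilon\tau\,\mathrm{Re}\big(e^{\mathrm i\omega(k+j)}Y_jR^{-1}\bar b\big)+O(\tau\Delta_j),\tag{13}$$

$$\psi_{j+1}-\psi_j=\epsilon\big(Y_j+c_be^{-2\mathrm i\omega(k+j)}\bar Y_j\big)+O(\Delta_j),\tag{14}$$

$$\frac{Y_j-Y_{j-1}}\epsilon=-\hat g_j-\frac{\gamma-\beta\tau^2|\psi_j|^2}{a\epsilon^2}\,\psi_j\qquad(j\ge1).\tag{15}$$

The piecewise linear interpolant $Y$, with $Y_N=Y_{N-1}$, satisfies

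$$\|Y\|_{H^1}\le C\Gamma,\qquad\psi(s)-\psi(0)=\int_0^sY+O(\sqrt\epsilon\,\Gamma).\tag{16}$$

*Proof:* By (12), $|z_j|=O(\tau)$, $w_j=O(\sqrt\epsilon\,\tau)$ and $\sum_{j<N}w_j=O(\tau)$. In the coordinates $(x,y)$, Lemma 4.2 then gives

$$\sum_{j<N}|\partial_x\mathcal R_1|=O(\epsilon^2\tau),\qquad|\partial_y\mathcal R_1|+|\mathcal R_2|=O(\epsilon^{3/2}\tau),\qquad|\partial_y\mathcal R_2|+\sum_{j<N}|\partial_x\mathcal R_2|=O(\epsilon).$$

Differentiate the plan with respect to $y_j$ in a real unit direction $h$, keeping $x_0$ and the other $y_n$, $n<N$, fixed. Denote this derivative by a dot. For $n>j$ we have $\dot x_{n+1}=(\tilde F+O(\epsilon))\dot x_n$. Since $\tilde F$ is power-bounded and $N\epsilon=L$, the $\dot x_n$ are bounded. By (9) and the decay of the stable modes of $\tilde F$, for $n>j$,

$$\dot\alpha_n=e^{\mathrm i\omega(n-j)}b^\top h+O(\epsilon),\qquad\dot z_n=2\mathrm{Re}\big(e^{\mathrm i\omega(n-j)}b^\top h\,z^c\big)+O(\epsilon+\bar\rho^{n-j}).$$

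At $n=N$ only the state component is meant.

On the one hand, $\dot J=\sum_ng_n^\top\dot u_n$. On the other hand,

$$J=\lambda(x_0)+\sum_{n<N}\hat l(z_n)+(V-\lambda)(x_N),$$

and $q:=\nabla(V-\lambda)(x_N)=O(\sqrt\epsilon\,\tau)$ by (12). Equating the two expressions for $\dot J$ gives

$$Ry_j=2\mathrm{Re}(\bar b\,p_j)+O\Big(|g|+\epsilon\sum_n|g_n|+\epsilon^{3/2}\tau+|q|(\epsilon+\bar\rho^{N-j})\Big),$$

where

$$p_j:=\sum_{j<n<N}e^{-\mathrm i\omega(n-j)}\big(v^*g_n+(\gamma-\beta|\alpha_n|^2)\alpha_n\big)-e^{-\mathrm i\omega(N-j)}\zeta^*q.$$

The error is $O(\tau\Delta_j)$. Setting $Y_j=e^{-\mathrm i\omega(k+j)}p_j/(a\epsilon\tau)$ gives (13) and (15). Substituting (13) into (9) gives (14).

By (15), $\|Y'\|_{L^2}\le C\Gamma$. Now sum (14), treating the oscillating term by summation by parts. This gives the second part of (16), with an additional error $O(\epsilon\|Y\|_\infty)$. Taking $s=L$ bounds the mean of $Y$, so $\|Y\|_\infty\le C\Gamma$, and (16) follows. ∎

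Assign to iteration $n\in\{0,\dots,M-1\}$ of sample $k$ the time interval of length $\epsilon/M$ starting at $\epsilon(k+n/M)$. On this interval, let $\psi^\epsilon(t,\cdot)$ be the envelope of the plan from which the iteration starts. Let $\mathcal H$ be the Hilbert space with norm

$$\|\psi\|^2:=|\psi(0)|^2+\frac1m\int_0^Le^{s/m}|\psi|^2ds.$$

It contains $\mathcal V:=\{\psi\in H^1:\psi(L)=0\}$ densely and compactly.

**Proposition 4.1 (Amplitude equation):** Fix $T>0$. Consider a sequence of closed-loop runs with $\gamma\to0$, and scales $\tau$ such that $E_0=O(\epsilon\tau^2)$ and $\beta\tau^2/\gamma\to\nu\in[0,\infty)$. Along a subsequence, $\psi^\epsilon$ converges uniformly on $[0,T]\times[0,L]$. The limit $\psi$ lies in $H^1(0,T;\mathcal H)\cap L^2(0,T;H^2)$ and solves

$$\psi_t=\psi_s+m(\psi_{ss}+\psi-\nu|\psi|^2\psi),\qquad\psi_t(t,0)=\psi_s(t,0),\qquad\psi(t,L)=0.\tag{17}$$

With $k_T=\lfloor T/\epsilon\rfloor$ and a constant $C_2$ independent of $T$ and of the runs,

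$$\limsup\frac{E_{k_T}}{\epsilon\tau^2}\le e^{-\kappa_0T/2}\limsup\frac{E_0}{\epsilon\tau^2}+C_2\int_0^Te^{-\kappa_0(T-t)/2}\|\psi(t)\|^2dt.\tag{18}$$

If $\tau^2=\gamma/\beta$, then

$$-\frac{2\beta}{\gamma^2k_T}\sum_{k<k_T}\hat l(\hat x_k,\hat u_k)\to\mathcal P_T(\psi):=\frac1T\int_0^T\big(2|\psi|^2-|\psi|^4-2|\psi_s|^2\big)(t,0)\,dt.\tag{19}$$

*Proof:* Constants other than $C_2$ may here depend on $T$ and on the initial bound.

*Bounds.* By (4) and (12), an iteration changes $E$ by at most $C\epsilon^2E-c|d|^2$. There are $O(\epsilon^{-2})$ iterations. Hence $E=O(\epsilon\tau^2)$ throughout, and $\sum|d|^2=O(\epsilon\tau^2)$. All plans are thus interior, so $g=-Hd$ and $\int_0^T\Gamma^2dt\le C$.

We need the same bound for the final plan of each sample, since its first input is the one applied. By (3) and Assumption 4.2, an iteration maps $g$ to $(I-S_0H_0^{-1}+O(\epsilon))g$. Assumption 3.3 gives $H_0\succeq cI$ and $0\preceq S_0\preceq2H_0$. So $I-S_0H_0^{-1}$ is nonexpansive in the norm defined by $H_0^{-1}$. As $M=O(1/\epsilon)$, the final gradient is at most $C$ times each earlier gradient of that sample. Thus $\epsilon\sum_k\Gamma^2\le C$ over the final plans.

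*Interior equation.* Take a real $\chi\in C_c^\infty(0,L)$ and put

$$\Xi_j=\chi(\epsilon j)e^{\mathrm i\omega(k+j)}v,\qquad I_\chi=\frac\epsilon{r\tau}\sum_j\Xi_j^*\hat Hu_j .$$

By (11) and summation by parts, $I_\chi=\int\chi\psi^\epsilon\,ds+O(\epsilon)$. By Assumption 4.2, $H\Xi$ differs from $(\hat H\Xi_j)_j$ by $O(\sqrt\epsilon)$ in norm. An iteration therefore changes $I_\chi$ by

$$-\frac\epsilon{r\tau}\Xi^*g+O(\epsilon^3\Gamma)=-\frac{a\epsilon^2}r\,\epsilon\sum_j\chi(\epsilon j)\hat g_j+O(\epsilon^3\Gamma).$$

A shift changes it by $-\epsilon I_{\chi'}+O(\epsilon^2)$. Regard $\hat g$ as a step function, so that $\|\hat g\|_{L^2(0,L)}\le C\Gamma$. Uniformly in $t_1,t_2$,

$$\int\chi\,\big(\psi^\epsilon(t_2)-\psi^\epsilon(t_1)\big)\,ds=-\int_{t_1}^{t_2}\!\!\int(\chi'\psi^\epsilon+m\chi\hat g)\,ds\,dt+o(1).\tag{20}$$

The right-hand side is $O(|t_2-t_1|^{1/2})+o(1)$, and $\psi^\epsilon(t)$ is bounded in $H^1$. The Arzelà-Ascoli argument gives a uniformly convergent subsequence with a continuous limit. The final plans have the same limit, since a shift moves the envelope by $O(\sqrt\epsilon)$. By (12), $\psi(t,L)=0$.

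By (16), $Y(s)$ is within $C(\sqrt\delta+\sqrt\epsilon/\delta)\Gamma$ of the difference quotient of $\psi^\epsilon$ over any interval of length $\delta$ containing $s$. Letting $\epsilon\to0$ and then $\delta\to0$ shows that

$$Y\to\psi_s\quad\text{strongly in }L^2(0,T;C[0,L]).\tag{21}$$

This holds both for the iterates and for the final plans. By (15), $-\hat g$ converges weakly in $L^2$ to $\psi_{ss}+\psi-\nu|\psi|^2\psi$. Then (20) gives the differential equation in (17).

*The plant.* The value $\psi^\epsilon(t,0)$ depends only on the plant state. From one sample to the next, it changes by (14) with $j=0$, evaluated at the final plan. Sum over $k$ and use (21). Since $e^{-2\mathrm i\omega\lfloor t/\epsilon\rfloor}$ tends weakly to zero,

$$\psi(t,0)-\psi(0,0)=\int_0^t\psi_s(t',0)\,dt'.$$

This is the remaining boundary condition. Similarly, (13) gives

$$\tfrac12y_0^\top Ry_0=a\epsilon^2\tau^2\big(|Y_0|^2+\mathrm{Re}(\bar c_be^{2\mathrm i\omega k}Y_0^2)+O(\sqrt\epsilon\,\Gamma^2)\big).$$

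The oscillating term averages to zero, because $Y_0^2$ converges in $L^1$. At the first stage, $\mathcal R_1=O(\epsilon^5\Gamma^2)$. So (8) gives (19).

*Energy.* By (11), $Z\le C(E+\tau^2\sum_{j\le N}|\psi_j|^2)$ with a fixed constant. Then (4) gives

$$E_{k+1}\le e^{-\kappa/2}E_k+C_2\epsilon^2\tau^2\big(\|\psi(\epsilon k)\|^2+o(1)\big),$$

and (18) follows by summation. ∎

### E. Long-time behaviour of the amplitude equation

Define on $\mathcal V$

$$\mathcal Q(\psi):=\int_0^Le^{s/m}(|\psi'|^2-|\psi|^2)\,ds,\qquad\mathcal W(\psi):=\mathcal Q(\psi)+\frac\nu2\int_0^Le^{s/m}|\psi|^4ds.$$

Integration by parts shows that (17), with its boundary conditions, is the gradient flow of $\mathcal W/2$ in $\mathcal H$. The functional $\mathcal W+m\|\cdot\|^2$ is convex and lower semicontinuous. For such functionals, each initial point in the domain generates a unique global solution, locally $H^1$ in time [5, Ch. III]. The solution depends continuously on the initial point and satisfies $\frac d{dt}\mathcal W=-2\|\psi_t\|^2$.

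The number $L_c(m)$ is the first positive zero of the solution of $\varphi''+\varphi'/m+\varphi=0$ with $\varphi(0)=1$ and $\varphi'(0)=0$. By Sturm's theory, $\mathcal Q$ is positive definite if $L<L_c$ and takes negative values if $L>L_c$. In the latter case, its lowest eigenvalue $-\sigma<0$ in $\mathcal H$ is simple. It has a unit eigenfunction $\varphi_1$ that is positive on $[0,L)$.

**Lemma 4.6 (Limit dynamics):** For $m>\frac12$, the first zero of $\psi_A$ is an increasing bijection from $(0,1)$ onto $(L_c,\infty)$. If $L<L_c$, solutions of (17) decay exponentially in $\mathcal H$, uniformly in $\nu\ge0$. If $L>L_c$ and $\nu=1$, let $\mathcal C=\{e^{\mathrm i\theta}\psi_{A_*}:\theta\in\mathbb R\}$. Then, for initial data in a bounded subset of $\mathcal V$:

1. $\mathcal P_T(\psi)\le\phi+o(1)$ uniformly as $T\to\infty$.
2. Solutions starting within some distance $\delta_0>0$ of $\mathcal C$ in $\mathcal H$ converge to $\mathcal C$, and $\mathcal P_T(\psi)\to\phi$, both uniformly.
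3. Each solution starting from $e^{\mathrm i\theta}$ times a nonzero nonnegative function converges to $\mathcal C$.

*Proof:* For $0<A<1$, the damped oscillator (6) tends to $0$, which is a focus when $m>\frac12$. The first zero is thus finite. It is simple, hence continuous in $A$. It tends to $L_c$ as $A\to0$ and to infinity as $A\to1$. For $0<A<A'<1$,

$$\big(e^{s/m}(\psi_A'\psi_{A'}-\psi_A\psi_{A'}')\big)'=e^{s/m}\psi_A\psi_{A'}(\psi_A^2-\psi_{A'}^2).$$

So the Wronskian is negative and $\psi_A/\psi_{A'}$ decreases while both are positive. Hence $\psi_A$ vanishes strictly first.

The decay for $L<L_c$ follows from $\frac d{dt}\|\psi\|^2\le-2\mathcal Q(\psi)$.

Now let $L>L_c$ and $\nu=1$. An equilibrium has $\psi'(0)=0$, so it equals $e^{\mathrm i\theta}\psi_A$ with $A\ge0$ and $\psi_A(L)=0$. For $A\ge1$, $\psi_A$ has no zero, so $A\le A_*$. Sublevel sets of $\mathcal W$ are bounded in $\mathcal V$ and compact in $\mathcal H$. On each of them, the gradient is bounded away from zero outside any neighbourhood of the equilibria. Since $\int_0^\infty\|\psi_t\|^2dt\le C$, the time spent outside such a neighbourhood is bounded. This proves 1.

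The minimum of $\mathcal W$ is negative, and $|\psi|$ is a minimiser whenever $\psi$ is. The only nonzero nonnegative equilibrium is $\psi_{A_*}$, so the set of minimisers is $\mathcal C$. This set is isolated among the equilibria, because the zero of $\psi_{A_*}$ at $L$ is simple. Hence some sublevel set above the minimum contains no other equilibrium. For $\psi_*\in\mathcal C$, convexity gives

$$\tfrac d{dt}\|\psi-\psi_*\|^2\le\mathcal W(\psi_*)-\mathcal W(\psi)+m\|\psi-\psi_*\|^2 .$$

Therefore $\mathcal W(\psi(t+1))\le\min\mathcal W+C\,\mathrm{dist}(\psi(t),\mathcal C)^2$. Solutions starting near $\mathcal C$ thus enter that sublevel set. They then come arbitrarily close to $\mathcal C$ within a uniformly bounded time, and stay close by the same inequality and compactness. As $\int_0^\infty|\psi_s(t,0)|^2dt\le\int_0^\infty\|\psi_t\|^2dt$, this proves 2.

For 3, take $\theta=0$. The solution stays real by uniqueness. Testing the equation with its negative part shows that it stays nonnegative. Its limit set is connected and consists of equilibria, so it converges uniformly to $0$ or to $\psi_{A_*}$. The first case is excluded by

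$$\tfrac d{dt}\langle\psi,\varphi_1\rangle\ge(\sigma-m\|\psi\|_\infty^2)\langle\psi,\varphi_1\rangle,\qquad\langle\psi(0),\varphi_1\rangle>0.\qquad∎$$

### F. Proof of Theorem 4.2

We use Proposition 4.1 on consecutive blocks of $k_T$ samples. If a strict inequality holds for all limits over one block, it holds for all small $\gamma$, since a sequence of counterexamples would have a convergent subsequence. Restarting the index $k$ only rotates the phase of the envelope.

*Part (a).* For a nonzero initial condition in $\mathcal A$, take $\tau^2=E_0/\epsilon$. By (12), every limit has $\|\psi(0)\|\le C$, and by Lemma 4.6 it decays exponentially. For a large fixed $T$, the right-hand side of (18) is below $\frac14$. So, for small $\gamma$, every block starting in $\mathcal A$ at least halves $E$. Lemma 4.4 completes the proof.

*The bound in (b).* Take $\tau^2=\gamma/\beta$ and $\delta>0$. Choose $T$ so that $\mathcal P_T<\phi+\delta$ for all limits of runs from $\mathcal A$. By (19), for small $\gamma$ the mean of $-\hat l$ over every block in $\mathcal A$ is at most $(\phi+\delta)\gamma^2/(2\beta)$. All trajectories enter $\mathcal A$, and $\hat l$ and $l_\gamma$ have the same long-run averages. Hence $\overline{\mathcal G}\le(\phi+o(1))\gamma^2/(2\beta)$.

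*Part (c).* Keep this scale. Let $\mathcal N$ be the part of $\mathcal A$ whose envelopes are within $\delta_0$ of $\mathcal C$. By item 2 of Lemma 4.6, for large fixed $T$ and small $\gamma$, a block maps $\mathcal N$ into itself. The mean of $-\hat l$ over that block is at least $(\phi-\delta)\gamma^2/(2\beta)$. Hence every run that reaches $\mathcal N$ satisfies

$$\underline{\mathcal G}\ge(\phi-o(1))\gamma^2/(2\beta).\tag{22}$$

By item 3, and since $C_0$ may be enlarged, it remains to check two properties of the initial plans. They must have $E=O(\epsilon^3)$, and every limit envelope must be nonzero and nonnegative up to a constant phase.

For (7), the sequence $\delta\sqrt\gamma\sin(\pi j/N)\mathrm{Re}(e^{\mathrm i\omega j}z^c)$ satisfies the dynamics up to $O(\delta\epsilon^2)$. By contraction, it is within $O(\delta\epsilon^2)$ of $z_j$ for $j\le N$. Uniformly for bounded $\delta$,

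$$E\le C\delta^2\epsilon^3,\qquad\tau\psi(s)=\tfrac12\delta\sqrt\gamma\,\big(\sin(\pi s/L)+O(\epsilon)\big).\tag{23}$$

Both properties follow.

A global minimiser at $\hat x_0=0$ has $0\ge J\ge cE-C\gamma\sqrt{E/\epsilon}$. So $E=O(\epsilon^3)$, the plan is interior, and $g=0$. By (16), along a subsequence, $\psi\to\psi^0\in H_0^1$ and $Y\to(\psi^0)'$ uniformly. In $J=\sum_{j\ge0}\hat l(z_j)$, drop the nonnegative terms $y_j^\top Ry_j$ with $j>N-\sqrt N$, and use (13) for the others. This gives

$$\liminf\frac{\epsilon\beta}{\gamma^2}J\ge\mathcal I(\psi^0),\qquad\mathcal I(\psi):=\int_0^L\big(|\psi'|^2-|\psi|^2+\tfrac12|\psi|^4\big)ds.$$

Conversely, let $\chi\in C_c^\infty(0,L)$ be complex-valued. Define a plan by the main term of (13), with $Y_j=\chi'(\epsilon j)$. Induction on $j$, using (9) and the decay of the stable modes, gives $w_j=O(\epsilon^2)$ and $\psi=\chi+O(\epsilon)$. For this plan, $\epsilon\beta J/\gamma^2\to\mathcal I(\chi)$.

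Hence $\psi^0$ minimises $\mathcal I$ on $H_0^1$. It is nonzero because $L>\pi$. By the Euler-Lagrange equation and $\psi^0(0)=0$, it is a constant phase times a real function. That function does not change sign, since $|\psi^0|$ is a minimiser too.

*The optimal gain.* By Lemma 4.6, $\phi(m,L)$ increases from $0$ to $1$ in $L$ when $m>\frac12$. So (22) and Lemma 4.3 give $\mathcal G^*=(1+o(1))\gamma^2/(2\beta)$. This puts the bounds above in the stated form.

*Instability.* Let $\Theta=|\langle\tau\psi,\varphi_1\rangle|^2$, which does not depend on $\tau$. Consider the set $\mathcal S=\{E\le C_3\epsilon\Theta\}$. By (23), if $C_3$ is large, it contains the plans (7) for all $0<\delta\le1$.

Take runs starting in $\mathcal S$ with $0<\Theta=o(\epsilon^2)$, and let $\tau^2$ be the initial value of $\Theta$. Then $\nu=0$, so $\Theta_{k_T}/\tau^2\to e^{2\sigma T}$. By the spectral gap of $\mathcal Q$, there is $\sigma'\in[0,\sigma)$ with $\|\psi(t)\|^2\le e^{2\sigma t}+CC_3e^{2\sigma't}$. So (18) gives

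$$\limsup E_{k_T}/(\epsilon\tau^2)\le C_4\big(e^{2\sigma T}+C_3e^{2\sigma'T}\big),$$

with $C_4$ independent of $C_3$ and $T$. Fix $C_3>C_4$. Then fix $T$ so that the right-hand side is below $C_3e^{2\sigma T}$ and $e^{2\sigma T}>2$.

It follows that, for some $\delta_1>0$ and all small $\gamma$, a block starting in $\mathcal S$ with $0<\Theta\le\delta_1\epsilon^2$ ends in $\mathcal S$ and at least doubles $\Theta$. Arbitrarily small plans (7) therefore reach $\Theta>\delta_1\epsilon^2$, so the steady state is unstable. ∎

## V. WORKED EXAMPLE

Consider the plant $x_1^+=u$, $x_2^+=x_1/2$, where subscripts now denote components. Take $U=[-1,1]$, $X=[-1,1]^2$ and

$$l_\gamma=\tfrac12(u-x_1+2x_2)^2+\tfrac1{12}(u^4+x_1^4+16x_2^4)-\tfrac\gamma2u^2 .$$

Here $\Pi_\gamma(\theta)=(2\cos\theta-1)^2-\gamma$, so $\omega=\pi/3$ and $a=3$. The plane $\mathcal E$ is $\{u-x_1+2x_2=0\}$, and Assumptions 3.1, 3.2 and 4.1 hold. Averaging the quartic term over a sinusoid gives $\beta=3$, so $\mathcal G^*\sim\gamma^2/6$. Since $\nabla^2J\preceq12I$, the gradient model $H=12I$ is admissible, with $r=12$.

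For $\gamma=0.0075$, we have $m=M/80$ and $L=N/20$. Formula (5) gives the following leading-order values, which are not simulation results.

| Iterations per sample $M$ | $\le40$ | $50$ | $80$ | $160$ |
|---|---|---|---|---|
| Critical horizon $N$ | $\infty$ | $83$ | $48$ | $38$ |

The critical horizon diverges as $M$ decreases to $40$, and it never falls below $10\pi\approx31$. Iterations and horizon can be traded against each other only within these limits.

## VI. CONCLUSIONS

For contractive plants close to a dissipative problem, shifted real-time descent needs at least of order $\gamma^{-1/2}$ iterations per sample to improve on steady operation, whatever the horizon. At a non-degenerate continuous onset of periodic operation, and for horizons of order $\gamma^{-1/2}$, the asymptotic threshold is $r/(2\sqrt{a\gamma})$. The best attainable fraction of the optimal gain is then $\phi(m,L)$ beyond the critical curve and zero below it. Both are computed from second-order data at the steady state, and the threshold is proportional to the curvature that convexification adds along the profitable oscillation.

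The results concern the nominal closed loop in exact arithmetic, with the steady-state input appended at each shift. Active state constraints, multiplier updates and regularisations that vanish with $\gamma$ are not treated.
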